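# Coarse-Graining as Averaging: A Short Proof of the Lafon–Lee Distortion Bound, with the Optimal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Lafon and Lee on coarse-grained random walks. The theorem says that the eigenvectors of a reversible walk, averaged over the clusters of a partition, nearly solve the eigenvector equations of the coarse walk. The squared residuals are at most twice the $k$-means distortion of the partition in diffusion coordinates. Our proof consists of one identity and a one-line estimate, and it never uses the diffusion distance.

The argument lowers the constant from 2 to 1, which is optimal. It also shows that the $l$-th residual is controlled by the first $l$ diffusion coordinates alone.

**Index Terms**

Diffusion maps, Reversible Markov chains, Coarse-graining, $k$-means, Orthogonal projection

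## I. Introduction

A common way to simplify a large weighted graph is to merge its nodes into clusters. One would then like to know how much spectral information survives, and how to choose the clusters so that little is lost. Lafon and Lee [1, Theorem 2] answered both questions with one inequality. They embed the graph by a diffusion map [2] and show that the distortion $\mathcal D$ of the clusters in this embedding bounds the residual of every coarse-grained eigenvector. This extends the analysis of lumpable chains by Meila and Shi [3] to arbitrary partitions.

The only earlier proof of this inequality that we know of is the original one. It compares transition probabilities from pairs of points in a cluster, using the triangle inequality and three applications of Cauchy–Schwarz. It then recognizes a sum of diffusion distances, expresses these in spectral coordinates, and converts pairwise distances into distances to centroids.

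The ingredients of a shorter proof come from two bodies of work. The first treats coarse-graining as an orthogonal projection. This view underlies the error analysis of Markov state models [4], [5], and related bounds for shrunken matrices appear in [6]. The closest precedent for our argument is the classical Rayleigh–Ritz estimate [7, Ch. 4]: if $Au=\lambda u$ and $\Pi$ is an orthogonal projection, then

$$\|(\Pi A-\lambda)\Pi u\|\le \|\Pi A(I-\Pi)\|\,\|(I-\Pi)u\| .$$

Our Equation 5 is the identity behind this estimate.

The second body of work treats the $k$-means cost as a projection error [8], [9]. This idea is used for graph coarsening in [10], [11], and for eigenvectors of reversible chains by Choi and Wang [12, Proposition 4.1]. Our Equation 4 is an instance of it. E, Li and Vanden-Eijnden [13] choose partitions by a related Hilbert–Schmidt criterion.

We claim neither ingredient as new. The two could be joined by bounding the operator norm above by a Hilbert–Schmidt norm, passing to the adjoint, and comparing the result with $\sqrt{\mathcal D}$. Our first contribution is a proof that joins them directly, through the symmetry of one inner product, with no norms of operators. It relies only on the spectral theorem for symmetric matrices and elementary Euclidean geometry (see Table I). Our second contribution comes from keeping the spectral coefficients separate: when the diffusion map is truncated, the bound remains true for every retained eigenvector. It can fail for the discarded ones.

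| | Proof in [1] | This paper |
|---|---|---|
| Uses of Cauchy–Schwarz | three | one |
| Entrywise estimates of transition probabilities | yes | no |
| Diffusion distance and its spectral formula | yes | no |
| Passage from pairs to centroids | yes | no |
| Bound on a squared residual | $2\mathcal D$ | $\mathcal D$ (optimal constant) |

TABLE I. The two proofs compared.

Section II fixes notation. Section III defines the coarse walk and states the results. Section IV shows their limits on a four-point graph. The proofs are in the Appendix.

## II. Diffusion coordinates on a graph

### A. The random walk and its eigenvectors

Let $\Omega$ be a set of $n\ge2$ nodes with weights $w(x,y)=w(y,x)\ge0$ and positive degrees $d(x)=\sum_y w(x,y)$. The random walk has transition matrix $P$, with entries $w(x,y)/d(x)$, and stationary distribution $\phi_0(x)=d(x)/\sum_z d(z)$. We fix an integer $t\ge1$ and write $p_t(x,y)$ for the entries of $P^t$.

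For real functions on $\Omega$, put

$$\langle g,h\rangle=\sum_x\phi_0(x)g(x)h(x),\qquad \|g\|^2=\langle g,g\rangle .$$

Since $w$ is symmetric, $P$ is self-adjoint for this inner product. Let $\psi_0\equiv1,\psi_1,\dots,\psi_{n-1}$ be an orthonormal basis with

$$P\psi_j=\lambda_j\psi_j,\qquad 1=\lambda_0\ge|\lambda_1|\ge\dots\ge|\lambda_{n-1}| .$$

The corresponding left eigenvectors are $\phi_j=\phi_0\psi_j$.

### B. Full and truncated diffusion maps

The diffusion map with $q$ coordinates is

$$\Psi_t^{(q)}(x)=\big(\lambda_1^t\psi_1(x),\dots,\lambda_q^t\psi_q(x)\big)\in\mathbb R^q .$$

We call it *full* if $q=n-1$ and *truncated* otherwise. For dimensionality reduction, [1] fixes a precision $0<\delta<1$ and keeps $q(t)$ coordinates, where $q(t)$ is the last index $j$ with $|\lambda_j|^t>\delta|\lambda_1|^t$.

## III. Partitions and their spectral error

### A. The coarse walk

Let $S_1,\dots,S_k$ be any partition of $\Omega$ into nonempty clusters. Following [1], set

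$$\widetilde\phi_l(S_i)=\sum_{x\in S_i}\phi_l(x),\qquad \widetilde\psi_l(S_i)=\frac{\widetilde\phi_l(S_i)}{\widetilde\phi_0(S_i)}, \tag{1}$$

and let $\widetilde P$ be the $k\times k$ transition matrix with entries

$$\widetilde p(S_i,S_j)=\frac{\widetilde w(S_i,S_j)}{\widetilde\phi_0(S_i)},\qquad \widetilde w(S_i,S_j)=\sum_{x\in S_i}\sum_{y\in S_j}\phi_0(x)p_t(x,y). \tag{2}$$

The weights $\widetilde w$ are symmetric because $P^t$ is self-adjoint.

### B. Residuals and distortion

The failure of the coarse vectors to be eigenvectors of $\widetilde P$ is measured by the residuals

$$e_l^T=\widetilde\phi_l^T\widetilde P-\lambda_l^t\widetilde\phi_l^T,\qquad f_l=\widetilde P\widetilde\psi_l-\lambda_l^t\widetilde\psi_l ,$$

in the norms

$$\|e_l\|^2_{1/\widetilde\phi_0}=\sum_i\frac{e_l(S_i)^2}{\widetilde\phi_0(S_i)},\qquad \|f_l\|^2_{\widetilde\phi_0}=\sum_i\widetilde\phi_0(S_i)f_l(S_i)^2 .$$

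**Definition 1 (centroids and distortion).** With $|\cdot|$ the Euclidean norm, let

$$c^{(q)}(S_i)=\sum_{x\in S_i}\frac{\phi_0(x)}{\widetilde\phi_0(S_i)}\Psi_t^{(q)}(x),\qquad \mathcal D_q=\sum_i\sum_{x\in S_i}\phi_0(x)\,\big|\Psi_t^{(q)}(x)-c^{(q)}(S_i)\big|^2 .$$

We write $\mathcal D=\mathcal D_{n-1}$, so that $0=\mathcal D_0\le\mathcal D_1\le\dots\le\mathcal D$.

**Theorem 2.** *For every partition and every $0\le l\le n-1$,*

$$\|e_l\|^2_{1/\widetilde\phi_0}=\|f_l\|^2_{\widetilde\phi_0}\le\mathcal D .$$

This is the theorem of Lafon and Lee, with $\mathcal D$ in place of $2\mathcal D$. It is proved in the Appendix.

One point of interpretation needs care. The map $\Psi_t$ is introduced in [1] with $q(t)$ coordinates. The proof there, however, replaces the exact diffusion distance by the distance between embedded points, which in general requires the full map. The theorem established in [1] therefore concerns $\mathcal D$ as defined above. Read with the truncated map and all $l$, it would be false for any constant (Section IV-B).

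### C. Consequences for $k$-means in few coordinates

In practice, $k$-means is run on a truncated map, so the quantity it reduces is $\mathcal D_q$. Part (a) below shows that this is enough for all the retained eigenvectors.

**Proposition 3.** *For every partition:*

*(a) If $l\le q$, then $\|f_l\|^2_{\widetilde\phi_0}\le\mathcal D_l\le\mathcal D_q$.*

*(b) If $l>q$, then $\|f_l\|^2_{\widetilde\phi_0}\le\mathcal D_q+\lambda_{q+1}^{2t}$.*

*(c) $\sum_{l=0}^{n-1}\|f_l\|^2_{\widetilde\phi_0}\le\mathcal D$.*

*(d) For every $l$, $\|\lambda_l^t\widetilde\psi_l\|^2_{\widetilde\phi_0}\ge\lambda_l^{2t}-\mathcal D_l$.*

*The same statements hold for $e_l$ and $\widetilde\phi_l$ in the norm $\|\cdot\|_{1/\widetilde\phi_0}$.*

For $q=q(t)$, the extra term in (b) is at most $\delta^2\lambda_1^{2t}$. Parts (a) and (d) show that when $|\lambda_l|^t\gg\sqrt{\mathcal D_l}$, the residual is small relative to $\lambda_l^t\widetilde\psi_l$. In particular, $\widetilde\psi_l$ and $\widetilde\phi_l$ are approximate eigenvectors whenever $|\lambda_l|^t\gg\sqrt{\mathcal D}$, as asserted in [1].

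## IV. Examples

### A. The constant 1 is optimal

Take $\Omega=\{1,2,3,4\}$ with clusters $\{1,2\},\{3\},\{4\}$. The constant function $1$ and

$$a=\sqrt2\,(0,0,1,-1),\qquad u=(1,1,-1,-1),\qquad v=\sqrt2\,(1,-1,0,0)$$

are orthonormal for the uniform distribution. For $0<\theta<\pi/2$ and $0<\beta<\alpha\le1/6$, put

$$g=u\cos\theta+v\sin\theta,\qquad h=-u\sin\theta+v\cos\theta,$$

$$w(x,y)=\tfrac14\big(1+\alpha\,a(x)a(y)+\beta\,g(x)g(y)\big).$$

These weights are positive, since $a^2\le2$ and $g^2\le u^2+v^2\le3$ pointwise. Each row sums to 1, so $\phi_0$ is uniform. The eigenvectors $\psi_0,\dots,\psi_3$ are $1,a,g,h$, with eigenvalues $1,\alpha,\beta,0$.

Averaging over clusters fixes $1,a,u$ and sends $v$ to $0$. Also $P^tv=\beta^t(\sin\theta)\,g$. Equations 4 and 5 of the Appendix then give

$$\mathcal D_1=0,\qquad \mathcal D=\beta^{2t}\sin^2\theta,\qquad f_2=-\beta^t\sin^2\theta\cos\theta\;u,\qquad f_3=-\beta^t\sin\theta\cos^2\theta\;u .$$

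Hence $\|f_3\|^2_{\widetilde\phi_0}/\mathcal D=\cos^4\theta$, which tends to 1 as $\theta\to0$.

### B. Discarded eigenvectors need an extra term

Given $0<\delta<1$, take $\beta=\delta\alpha$ in the same graph. Then $q(t)=1$, so $\mathcal D_{q(t)}=0$, while $f_2$ and $f_3$ are nonzero. No multiple of the truncated distortion bounds these residuals.

## V. Discussion

The distortion and the residuals are built from the same objects, namely the parts of the eigenvectors that averaging removes. The distortion is a weighted sum of their squared norms. Each residual is, up to sign, one of them diffused for $t$ steps and averaged again. This is why a direct comparison is so short.

It also locates the factor 2 in [1]. The mean squared distance between two independent points of a cluster is twice the mean squared distance to its centroid. A proof that never introduces pairs of points does not incur this loss.

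## Appendix

### A. Proof of Theorem 2

We must show that $\|e_l\|^2_{1/\widetilde\phi_0}=\|f_l\|^2_{\widetilde\phi_0}\le\mathcal D$ for $0\le l\le n-1$.

*Proof.* Regard a function on the clusters as a function on $\Omega$ that is constant on each cluster, so that $\|\cdot\|_{\widetilde\phi_0}$ becomes $\|\cdot\|$. Let $\Pi g$ be the function whose value on each cluster is the $\phi_0$-weighted mean of $g$ there. Since $g-\Pi g$ has mean zero on each cluster, $\Pi$ is the orthogonal projection onto the cluster-constant functions. Equations 1 and 2 say that

$$\widetilde\psi_l=\Pi\psi_l,\qquad \widetilde Pg=\Pi P^tg\quad\text{for cluster-constant }g. \tag{3}$$

Put $r_j=(I-\Pi)\psi_j$, so that $r_0=0$. For $x\in S_i$, the $j$-th coordinate of $\Psi_t^{(q)}(x)-c^{(q)}(S_i)$ is $\lambda_j^tr_j(x)$. Thus Definition 1 reads

$$\mathcal D_q=\sum_{j\le q}\lambda_j^{2t}\|r_j\|^2 . \tag{4}$$

By Equation 3 and $\lambda_l^t\psi_l=P^t\psi_l$,

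$$f_l=\Pi P^t\Pi\psi_l-\Pi P^t\psi_l=-\Pi P^tr_l . \tag{5}$$

Therefore

$$\|f_l\|^2\le\|P^tr_l\|^2=\sum_j\lambda_j^{2t}\langle r_l,\psi_j\rangle^2=\sum_j\lambda_j^{2t}\langle\psi_l,r_j\rangle^2\le\sum_j\lambda_j^{2t}\|r_j\|^2=\mathcal D . \tag{6}$$

The steps use, in order, that $\Pi$ does not increase norms, expansion in the eigenbasis, self-adjointness of $I-\Pi$, Cauchy–Schwarz with $\|\psi_l\|=1$, and Equation 4.

For the left residual, the symmetry of $\widetilde w$ gives

$$(\widetilde\phi_l^T\widetilde P)(S_j)=\sum_i\widetilde\psi_l(S_i)\,\widetilde w(S_i,S_j)=\widetilde\phi_0(S_j)\,(\widetilde P\widetilde\psi_l)(S_j).$$

Hence $e_l=\widetilde\phi_0f_l$, and so $\|e_l\|_{1/\widetilde\phi_0}=\|f_l\|_{\widetilde\phi_0}$. ∎

### B. Proof of Proposition 3

*Proof.* Let $0\le m\le n-2$, and split the first sum in Equation 6 after the index $m$. Bound the terms with $j\le m$ as before. For the others, use $\lambda_j^{2t}\le\lambda_{m+1}^{2t}$ and $\sum_j\langle r_l,\psi_j\rangle^2=\|r_l\|^2$. This yields

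$$\|f_l\|^2\le\mathcal D_m+\lambda_{m+1}^{2t}\|r_l\|^2 . \tag{7}$$

(a) For $l\ge1$, take $m=l-1$. By Equation 4, the right side of Equation 7 is then $\mathcal D_l$. For $l=0$, we have $f_0=0$ because $r_0=0$.

(b) Take $m=q$ and use $\|r_l\|\le\|\psi_l\|=1$.

(c) Sum the bound $\|f_l\|^2\le\sum_j\lambda_j^{2t}\langle\psi_l,r_j\rangle^2$ from Equation 6 over $l$, and use $\sum_l\langle\psi_l,r_j\rangle^2=\|r_j\|^2$.

(d) By Pythagoras, $\|\widetilde\psi_l\|^2=1-\|r_l\|^2$. By Equation 4, $\lambda_l^{2t}\|r_l\|^2\le\mathcal D_l$.

The statements for $e_l$ and $\widetilde\phi_l$ follow from $e_l=\widetilde\phi_0f_l$ and $\widetilde\phi_l=\widetilde\phi_0\widetilde\psi_l$. ∎
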